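# Reconciliation k-Median from Rankings Alone: Tight Distortion Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconciliation $k$-Median models the election of a committee. Its $k$ members should be close to the $n$ voters and, with a weight $\lambda$, close to each other. We ask how well this objective can be approximated if the voters submit only rankings and no distance is known. For $\lambda=0$ and $k\ge 3$ it is known that no finite ratio, or *distortion*, is possible.

We determine the optimal distortion up to absolute constant factors for all $\lambda>0$, $k\ge3$ and $n\ge 4k$. Let $N=n/(\lambda k)$ and $M=\min\{N,n/k\}$. For arbitrary candidate sets the answer is $\Theta(N/k+k+k/N)$, with or without randomization. If the voters are themselves the candidates, it is $\Theta(N/k+\sqrt N+k/\ln(1+M))$ for deterministic rules and $\Theta(N/k+\sqrt N+k/M)$ for randomized rules. If in addition $n\ge k^2$, the most favourable $\lambda$ gives $\Theta(k)$, $\Theta(k/\log k)$ and $\Theta(k^{1/3})$, respectively. All our rules run in polynomial time, and the randomized rule reads a single ballot.

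## Zusammenfassung

Wir untersuchen, wie gut sich der reconciliation $k$-Median approximieren lässt, wenn statt der Abstände nur die Ranglisten von $n$ Wählern bekannt sind. Für alle $\lambda>0$, $k\ge3$ und $n\ge4k$ bestimmen wir die bestmögliche Güte bis auf konstante Faktoren. Gilt zusätzlich $n\ge k^2$, so beträgt sie beim günstigsten $\lambda$ und beliebigen Kandidaten $\Theta(k)$. Sind die Wähler selbst die Kandidaten, so beträgt sie dann deterministisch $\Theta(k/\log k)$ und randomisiert $\Theta(k^{1/3})$.

## 1 Introduction

Many clustering problems can be read as elections, with clients as voters and facilities as candidates. The $k$-Median then asks for a committee in which every voter finds a nearby representative. The sum of the distances from the voters to their representatives is the service cost.

The reconciliation $k$-Median (Rec.-$k$-Median) also charges $\lambda$ times the sum of the distances between the members. This second term is the reconciliation cost. The thesis [BT], which is our starting point, motivates it with citizens who elect a committee from among themselves and want it to be both representative and able to agree.

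The algorithms of [BT] need the distances as input. An election usually provides much less, since a voter can rank the candidates but cannot put a number on a disagreement. This raises the question of how good a committee can be elected from the rankings alone.

For the plain $k$-Median with $k\ge3$, the rankings guarantee nothing. The reconciliation cost changes this in two opposite ways. It helps, because even the optimum now pays for serving a distant group, so that overlooking such a group is less harmful. It also hurts, because the committee needs a core of mutually close members, and rankings do not reveal which of two separate groups is the tighter one. In this work we determine the balance between these effects.

### 1.1 Related Work

Ordozgoiti and Gionis [OG19] introduced the Rec.-$k$-Median and analysed local search for it. Spoerhase and Khodamoradi reduced it to facility location with exactly $k$ facilities, by replacing the pairwise distances with the distances to one central member. With this reduction, [BT] obtains a 6.5-approximation in expectation. It also shows that swap local search can be arbitrarily bad. A constant-factor approximation based on the reduction was published in [SKR+23]. All of these algorithms know the metric.

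Distortion was introduced by Procaccia and Rosenschein [PR06] and carried over to metric spaces by Anshelevich et al. [ABE+18]. For a single winner, the best deterministic distortion is 3 [GHS20]. Caragiannis, Shah and Voudouris [CSV22] showed that the distortion of the $k$-Median is unbounded for $k\ge3$, even for randomized rules.

Burkhardt et al. [BCF+24] avoid this obstacle with additional centres or with distance queries, and Pulyassary and Swamy [PS25] also use queries. Cembrano and Shahkarami [CS25] study committees of peers under several ways of aggregating the voters' distances to the members. We know of no earlier distortion bound for the Rec.-$k$-Median.

We use several ideas from this literature:

- Algorithm 1 is the expanding approvals rule of Aziz and Lee [AL20], stopped early. The metric guarantees of that rule are due to [Kal+24, KP24], and Lemma 5 and the first step of Lemma 6(c) follow their type of argument.
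- Ordering candidates by majority rank is Bucklin's classical rule. Harmonic scores appear in the distortion literature in [BCH+15, ABE+18].
- Committees drawn by lot are analysed, for a different objective, in [MST21].
- The binary tree profile of Chapter 4, and the idea of stretching one path of the tree, appear in [BCF+24, Theorem 5.1].

### 1.2 Our Results

Let $k\ge3$, $n\ge4k$ and $\lambda>0$, and put $N=n/(\lambda k)$ and $M=\min\{N,n/k\}$. In a *peer election* the candidates are exactly the voters, as in the example of [BT]. Theorem 20 and Corollary 21 establish the following table, in which all hidden constants are absolute.

| Setting | Optimal distortion | Minimum over $\lambda$, if $n\ge k^2$ |
|---|---|---|
| General, deterministic or randomized | $\Theta\left(\frac Nk+k+\frac kN\right)$ | $\Theta(k)$ |
| Peer, deterministic | $\Theta\left(\frac Nk+\sqrt N+\frac{k}{\ln(1+M)}\right)$ | $\Theta(k/\log k)$ |
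| Peer, randomized | $\Theta\left(\frac Nk+\sqrt N+\frac kM\right)$ | $\Theta(k^{1/3})$ |

Firstly, every positive $\lambda$ makes the distortion finite, with exactly $k$ members and without queries. For fixed $k$ it stays bounded as $n$ grows precisely when $\lambda=\Theta(n)$. No choice of $\lambda$ makes it independent of $k$.

Secondly, randomization gains a polynomial factor in peer elections, whereas it gains at most a constant in general elections. The randomized rule draws some members by lot and lets the first of them fill the remaining seats. No rule that reads all ballots beats its worst-case guarantee by more than a constant.

Finally, deterministic rules save a logarithmic factor in peer elections. The reason is that the winner of a shifted harmonic score has $k$ close neighbours, unless the optimum itself is expensive (Lemma 10).

## 2 Definitions

Let $F$ be a finite set of facilities and $C$ a set of $n$ clients. The two sets may overlap. Let $d$ be a pseudometric on $F\cup C$, and write $d(j,S)=\min_{i\in S}d(j,i)$. Throughout we assume $3\le k\le|F|$, $n\ge4k$ and $\lambda>0$.

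**Definition 1 (Rec.-$k$-Median).** A solution of the instance $(F,C,d,k,\lambda)$ is a set $S\subseteq F$ with $|S|=k$. Its cost is $\mathrm{cost}(S)=\mathrm{cost}_s(S)+\mathrm{cost}_{RC}(S)$, where
$$\mathrm{cost}_s(S)=\sum_{j\in C}d(j,S),\qquad \mathrm{cost}_{RC}(S)=\frac\lambda2\sum_{i,i'\in S}d(i,i').$$
The second sum runs over ordered pairs. The minimum cost is denoted by $\mathrm{OPT}$.

**Definition 2 (Profile and Rule).** A *profile* gives each client $j$ a bijection $\mathrm{rk}_j:F\to\{1,\dots,|F|\}$. It is *consistent* with $d$ if $\mathrm{rk}_j(i)<\mathrm{rk}_j(i')$ implies $d(j,i)\le d(j,i')$. A *rule* receives $F$, $C$, $k$, $\lambda$ and a profile, but not $d$. It returns a solution, possibly at random.

**Definition 3 (Distortion).** For given $n$, $k$ and $\lambda$, the *distortion* of a rule is the least $D\le\infty$ such that its output $S$ satisfies $\mathbb E[\mathrm{cost}(S)]\le D\cdot\mathrm{OPT}$ for all instances with these parameters and all consistent profiles. In *general elections* $F$ is arbitrary. In *peer elections* only instances with $F=C$ are considered.

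We also use the abbreviations
$$q=\lambda k,\qquad h=\max\{q,k\},\qquad N=\frac nq,\qquad M=\frac nh,\qquad \Gamma=\frac Nk+\sqrt N+\frac kN .$$

Moving one member a unit distance away from all others costs about $q$. So $q$ is roughly the size from which a group deserves its own representative, and $N$ is the number of such groups that fit into the electorate.

Each of the three distortions in the table is $\Omega(\Gamma)$, because $\sqrt N\le\frac12(N/k+k)$ and $\ln(1+M)\le M\le N$.

## 3 Electing a Committee from Rankings

For the analysis we fix an optimal solution $O$ and assign every client to a nearest facility of $O$. We use the following notation.

1. $C_o$ is the set of clients assigned to $o\in O$, called a *cluster*.
2. $a_j=d(j,O)$, $A_o=\sum_{j\in C_o}a_j$ and $A=\sum_{j\in C}a_j$.
3. $m\in O$ minimizes $\sum_{o\in O}d(o,m)$. We put $w_o=d(o,m)$ and $W=\sum_{o\in O}w_o$.
4. $Z=A+qW$.

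Every $j\in C_o$ satisfies
$$d(j,m)\le a_j+w_o\le a_j+W. \tag{1}$$

The first lemma is the observation behind the reduction of Spoerhase and Khodamoradi.

**Lemma 4.** *Every solution $S$ and every point $x$ satisfy $\mathrm{cost}_{RC}(S)\le q\sum_{i\in S}d(i,x)$. Moreover, $Z\le2\,\mathrm{OPT}$.*

*Proof.* The first claim follows by summing $d(i,i')\le d(i,x)+d(i',x)$. The choice of $m$ gives $kW\le\sum_{o,o'\in O}d(o,o')$, and hence $qW\le2\,\mathrm{cost}_{RC}(O)$. ∎

All our rules first choose a set $T$ of at most
$$t=\min\{k,\lceil\sqrt N\,\rceil\}$$
*delegates*, who keep the service cost low. They then *complete $T$ along an order* of $F$, which means adding the earliest facilities not yet chosen until there are $k$. All added facilities are among the first $k$ of the order. If $|T|<k$, the result contains the first facility of the order.

We have $\Gamma\ge2$, $t\le1+\sqrt N$, $N/t\le\max\{N/k,\sqrt N\}$ and $t^2/N\le2+2/N$. Therefore
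$$1+t+\frac Nt+\frac{t^2}N=O(\Gamma). \tag{2}$$

### 3.1 Delegates by Expanding Approvals

Both deterministic rules choose their delegates with Algorithm 1. It uses the quota $b=\lceil n/t\rceil$, which satisfies $n/t\le b\le\min\{n,2n/t\}$. The algorithm stops as soon as fewer than $2b$ clients remain. This prevents the last few clients from electing a very remote delegate.

> **Algorithm 1:** Delegates
>
> **Input:** a profile and the quota $b$
> **Output:** a set $T\subseteq F$
>
> 1. Set $U=C$ and $T=\emptyset$.
> 2. While $|U|\ge2b$:
>    - Find the least $r$ for which some $i\in F$ has $\mathrm{rk}_j(i)\le r$ for at least $b$ clients $j\in U$.
>    - Add one such $i$ to $T$, if it is not already there, and remove $b$ such clients from $U$.
> 3. Return $T$.

By the minimality of $r$, the following holds at the start of every iteration:
$$\text{for every } o\in F,\text{ fewer than } b \text{ clients } j\in U \text{ have } \mathrm{rk}_j(o)<r. \tag{3}$$

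**Lemma 5.** *Let $u,v\in C$ and $i,o\in F$ with $\mathrm{rk}_u(i)\le\mathrm{rk}_v(o)$. Then $d(u,i)\le d(u,v)+d(v,o)$, and consequently $d(i,o)\le2d(u,o)+2d(v,o)$.*

*Proof.* At least $\mathrm{rk}_v(o)$ facilities lie within $d(v,o)$ of $v$, and thus within $d(u,v)+d(v,o)$ of $u$. So the first $\mathrm{rk}_v(o)$ choices of $u$, which include $i$, lie within this distance of $u$. The second claim follows from the triangle inequality. ∎

**Lemma 6.** *The output $T$ of Algorithm 1 has the following properties.*

*(a) $|T|\le t-1$.*

*(b) $d(i,m)\le4(A/b+W)$ for every $i\in T$.*

*(c) $\mathrm{cost}_s(S)\le9A+36bW+4b\,d(m,S)$ for every solution $S\supseteq T$.*

*Proof.* (a) If there are $s\ge1$ iterations, then $n-(s-1)b\ge2b$, so $s\le n/b-1\le t-1$.

(b) Consider an iteration that selects $i$. One of the $b$ removed clients, say $u$, has $a_u\le A/b$, and it has $\mathrm{rk}_u(i)\le r$. By (3), more than $b$ clients of $U$ give $m$ rank at least $r$. One of them, say $v$, has $a_v\le A/b$. Now apply Lemma 5 with $o=m$, followed by (1).

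(c) We first show that every $o\in F$ and every $G\subseteq C$ with $|G|\ge4b$ satisfy
$$\sum_{j\in G}d(j,S)\le9\sum_{j\in G}d(j,o). \tag{4}$$
Let $G'$ consist of the $2b$ clients of $G$ nearest to $o$, and let $\delta$ be their largest distance to $o$. At least half of $G$ has distance at least $\delta$ from $o$, so $|G|\delta\le2\sum_{j\in G}d(j,o)$.

The loop ends with $|U|<2b$, so some client of $G'$ is removed. Consider the first iteration in which this happens. Let $u\in G'$ be a removed client and $i$ the selected facility. At the start of this iteration $G'\subseteq U$, so by (3) some $v\in G'$ has $\mathrm{rk}_v(o)\ge r\ge\mathrm{rk}_u(i)$. Lemma 5 gives $d(i,o)\le4\delta$, and sending all of $G$ to $i$ proves (4).

By (4), each cluster with $|C_o|\ge4b$ pays at most $9A_o$. Let $G$ now be the union of the other clusters. By (1),
$$\sum_{j\in G}d(j,m)\le\sum_{j\in G}a_j+4bW .$$
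If $|G|\ge4b$, then (4) with $o=m$ shows that $G$ pays at most nine times this amount. Otherwise $G$ pays at most this amount plus $4b\,d(m,S)$. ∎

**Lemma 7.** *For every solution $S\supseteq T$ and every point $x$,*
$$\mathrm{cost}(S)\le O(\Gamma)Z+4b\,d(m,S)+qt\,d(m,x)+q\sum_{i\in S\setminus T}d(i,x).$$

*Proof.* We bound the service cost by Lemma 6(c), where $9A+36bW\le9A+72(N/t)\,qW$. We bound the reconciliation cost by Lemma 4. By Lemma 6(a) and (b), the delegates contribute
$$q\sum_{i\in T}d(i,x)\le qt\,d(m,x)+4\frac{t^2}{N}A+4t\,qW .$$
The claim follows from (2). ∎

It remains to find a good order for the completion.

### 3.2 General Elections

The *majority rank* $\beta(i)$ of a facility $i$ is the least $r$ such that more than $n/2$ clients have $\mathrm{rk}_j(i)\le r$. The *majority rule* runs Algorithm 1 and completes $T$ along an order of non-decreasing majority rank.

**Lemma 8.** *Each of the first $k$ facilities $i$ in this order satisfies $d(i,m)\le9(A/n+W)$.*

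*Proof.* Let $G$ consist of the $\lfloor n/2\rfloor+1$ clients nearest to $m$, and let $\delta$ be their largest distance to $m$. At least $n/2$ clients have distance at least $\delta$ from $m$, so (1) gives $\delta\le2(A/n+W)$.

Since $|O|=k$, some $o\in O$ has $\beta(o)\ge\beta(i)$. Two strict majorities intersect, so some $u\in G$ has $\mathrm{rk}_u(i)\le\beta(i)$. At most $n/2$ clients give $o$ a rank below $\beta(o)$, so some $v\in G$ has $\mathrm{rk}_v(o)\ge\beta(o)$. Lemma 5 now yields
$$d(i,m)\le d(m,u)+d(u,v)+d(v,o)\le\delta+2\delta+(\delta+W)\le9(A/n+W).\qquad∎$$

**Theorem 9.** *In general elections the majority rule has distortion $O(N/k+k+k/N)$.*

*Proof.* Apply Lemma 7 with $x=m$. Since $|T|<k$, the solution contains the first facility of the order. Lemma 8 therefore gives
$$4b\,d(m,S)\le36A+72\frac Nt\,qW,\qquad q\sum_{i\in S\setminus T}d(i,m)\le9\frac kNA+9k\,qW .$$
Hence $\mathrm{cost}(S)=O(\Gamma+k)Z$, and $Z\le2\,\mathrm{OPT}$. ∎

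### 3.3 Deterministic Peer Elections

Now let $F=C$. We can then complete $T$ along the ranking of a single peer $x$, whose first $k$ choices should be close to $x$. To find such a peer, we use the score
$$\mathrm{sc}(x)=\sum_{j\in C}\frac1{h+\mathrm{rk}_j(x)-1}.$$
The *harmonic rule* runs Algorithm 1 and completes $T$ along the ranking of a peer $x$ of maximum score.

Let $L=\ln(1+M)$. Every client distributes a total score of $\sum_{r=0}^{n-1}1/(h+r)\ge\ln(1+n/h)=L$. There are as many facilities as clients, so $\mathrm{sc}(x)\ge L$.

The point of the score is that a tight group far from $x$ gives $x$ less than one unit, however large the group is. The same holds for a group of fewer than $k$ peers, wherever it lies.

**Lemma 10.** *Suppose that $L\ge2$, and let $\delta=2(A/h+W)/L$. Then the first $k$ choices of $x$ lie within $8\delta$ of $x$, and $d(x,m)\le5\delta+W$.*

*Proof.* If $\delta=0$, then all distances vanish by (1). So let $\delta>0$. Call a client $j$ *remote* if $a_j>\delta$. There are at most $A/\delta$ remote clients, and together they contribute at most $A/(\delta h)$ to $\mathrm{sc}(x)$.

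We divide the other clients into groups. One group, possibly empty, consists of the non-remote clients of all clusters with $w_o\le\delta$. For each $o$ with $w_o>\delta$, the non-remote clients of $C_o$ form another group. There are at most $1+W/\delta$ groups, and each has diameter at most $4\delta$.

Call a group *good* if it has at least $k$ members and one of them lies within $4\delta$ of $x$. A group $Q$ that is not good contributes less than 1 to $\mathrm{sc}(x)$, as the following two cases show.

1. $|Q|<k$. The contribution is at most $|Q|/h<1$.
2. Every member of $Q$ is farther than $4\delta$ from $x$. Then every member ranks all of $Q$ before $x$, so the contribution is at most $|Q|/(h+|Q|)<1$.

If no group were good, we would obtain
$$\mathrm{sc}(x)<\frac A{\delta h}+1+\frac W\delta=\frac L2+1\le L,$$
a contradiction. So there is a good group. All its members lie within $8\delta$ of $x$, which proves the first claim. One member $j$ has $d(x,j)\le4\delta$ and $a_j\le\delta$, so (1) proves the second. ∎

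**Theorem 11.** *In peer elections there is a deterministic polynomial-time rule with distortion $O(N/k+\sqrt N+k/\ln(1+M))$.*

*Proof.* If $M<7$, then $k=O(k/L)$, and the majority rule suffices by Theorem 9.

If $M\ge7$, then $L\ge2$ and we use the harmonic rule. Since $h\ge q$, we have $\delta\le2Z/(qL)\le Z/q$, so Lemma 10 gives $d(x,m)\le6Z/q$. The solution contains the first choice of $x$, which has distance 0 from $x$. Hence $d(m,S)\le6Z/q$ as well. Lemmas 7 and 10 give
$$\mathrm{cost}(S)\le O(\Gamma)Z+48\frac NtZ+6tZ+16\frac kLZ=O\!\left(\Gamma+\frac kL\right)\mathrm{OPT}.\qquad∎$$

### 3.4 Randomized Peer Elections

With randomization, both steps become simpler.

> **Algorithm 2:** Lottery
>
> **Input:** a peer election
> **Output:** a solution $S$
>
> 1. Draw $x_1,\dots,x_t$ independently and uniformly from $C$, and let $T=\{x_1,\dots,x_t\}$.
> 2. Return the completion of $T$ along the ranking of $x_1$.

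The rule reads only the first $k$ entries of one ballot.

**Lemma 12.** *The output of Algorithm 2 satisfies $\mathbb E[\mathrm{cost}_s(S)]\le2A+2nW/(t+1)$.*

*Proof.* Let $x_0$ be one more independent uniform draw. For $0\le s\le t$, let $y_s=\min_{s'\ne s}d(x_s,x_{s'})$. By symmetry,
$$\mathbb E[\mathrm{cost}_s(S)]\le n\,\mathbb E[y_0]=\frac n{t+1}\,\mathbb E\Big[\sum_{s=0}^ty_s\Big].$$

Arrange the $t+1$ draws in a cycle such that draws from the same cluster are consecutive. Each $y_s$ is at most the distance from $x_s$ to its successor. A step from $j\in C_o$ to $j'\in C_{o'}$ has length at most $a_j+a_{j'}$ if $o=o'$, and at most $a_j+a_{j'}+w_o+w_{o'}$ otherwise.

Each cluster is entered at most once and left at most once. Therefore $\sum_sy_s\le2\sum_sa_{x_s}+2W$. The claim follows from $\mathbb E[a_{x_s}]=A/n$. ∎

**Lemma 13.** *Let $K(x)$ be the sum of the distances from $x$ to its first $k$ choices. Then $\mathbb E[K(x_1)]\le2kA/n+(k^2/n+1)W$.*

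*Proof.* The value $K(x)$ is at most $k$ times the average distance from $x$ to any set of at least $k$ peers. Let $x\in C_o$.

1. If $|C_o|\ge k$, we compare with $C_o$ and get $K(x)\le k(a_x+A_o/|C_o|)$. The sum over the cluster is at most $2kA_o$.
2. If $|C_o|<k$, we compare with $O$ and get $K(x)\le k(a_x+w_o)+W$. The sum over the cluster is at most $kA_o+k^2w_o+|C_o|W$.

Adding over all clusters and dividing by $n$ proves the claim. ∎

**Theorem 14.** *In peer elections Algorithm 2 has distortion $O(N/k+\sqrt N+k/M)$.*

*Proof.* Lemma 4 with $x=x_1$ gives $\mathrm{cost}_{RC}(S)\le q\sum_{s=2}^td(x_s,x_1)+qK(x_1)$. By (1), $\mathbb E[d(x_s,x_1)]\le2(A/n+W)$. Together with Lemmas 12 and 13 we obtain
$$\mathbb E[\mathrm{cost}(S)]\le\Big(2+\frac{2t}N+\frac{2k}N\Big)A+\Big(\frac{2N}{t+1}+2t+\frac{k^2}n+1\Big)qW .$$
Both $k/N$ and $k^2/n$ are at most $k/M$. The theorem follows from (2) and $Z\le2\,\mathrm{OPT}$. ∎

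## 4 Lower Bounds

In this chapter we fix a rule with finite distortion $D\ge1$, and $S$ denotes its output. The rule may be randomized unless stated otherwise, and its running time is unrestricted.

A partition $P$ of $F\cup C$ defines a pseudometric $d_P$, which is 0 within a block and 1 between blocks. We write $\mathrm{cost}^P$ and $\mathrm{OPT}^P$ for the resulting costs. If $s_B=|S\cap B|$, then
$$\mathrm{cost}^P(S)\ge\frac\lambda2\sum_{B\in P}s_B(k-s_B)\ge\frac q4\sum_{B\in P:\ s_B\le k/2}s_B. \tag{5}$$

All bounds for peer elections use one profile. Split $C$ into two sets whose sizes differ by at most one, and continue recursively down to singletons. We call the resulting sets *nodes*, and the two nodes of depth one *halves*. A node of depth $\ell$ has $\lfloor n/2^\ell\rfloor$ or $\lceil n/2^\ell\rceil$ elements. If $2^\ell\le n$, there are $2^\ell$ such nodes, and each has at least $n/2^{\ell+1}$ elements.

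In the *tree profile*, peer $j$ ranks the peers $i$ by increasing size of the smallest node containing both $i$ and $j$. Ties are broken in a fixed way. Every node containing $j$ is an initial segment of the ranking of $j$. So the profile is consistent with $d_P$ for every partition $P$ of $C$ into nodes, and the distribution of $S$ is the same for all these partitions.

Suppose that such a partition has a half $H_0$ as a block, and let $\mathcal B$ be a set of at most $k-1$ other blocks. Since $|H_0|\ge k$, we can open one facility in each block of $\mathcal B$ and all remaining facilities in $H_0$. This shows
$$\mathrm{OPT}^P\le q|\mathcal B|+\Big|C\setminus\Big(H_0\cup\bigcup\mathcal B\Big)\Big|. \tag{6}$$

Zero distances and ties are only a convenience. With suitable tie-breaking, each profile in this chapter is strictly induced by a metric $d_0$ whose non-zero values lie in $[1,2]$. One can then use $d_P+\varepsilon d_0$ and let $\varepsilon\to0$.

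### 4.1 The Price of Representation

The first bound arises because there are not enough seats for all possible groups. The second arises because the rule cannot tell how many seats the less represented half needs.

**Lemma 15.** *In peer elections, $D\ge N/(32k)$.*

*Proof.* Let $\ell$ be minimal with $2^\ell\ge4k/3$. Then $\ell\ge2$ and $2^\ell<8k/3\le n$. For each of the four nodes $V$ of depth two, let $P_V$ consist of the nodes of depth $\ell$ in $V$, the sibling of $V$, and the half not containing $V$.

Apart from this half there are $2^{\ell-2}+1<2k/3+1\le k$ blocks. So (6) gives $\mathrm{OPT}^{P_V}\le qk$.

Every solution misses at least $2^\ell-k\ge2^\ell/4$ nodes of depth $\ell$. These contain at least $n/8$ clients, and each of them pays 1 in one of the four partitions. Thus $\sum_V\mathrm{cost}^{P_V}(S)\ge n/8$. Taking expectations gives $4Dqk\ge n/8$. ∎

**Lemma 16.** *In peer elections, $D\ge\sqrt N/32$.*

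*Proof.* If $\sqrt N\ge k$, this follows from Lemma 15. So let $\sqrt N<k$.

Let $\sigma$ be the minimum of $|S\cap H|$ over the two halves $H$. For the partition into the two halves, the optimum is at most $q$ by (6), while $S$ costs at least $\lambda\sigma(k-\sigma)\ge q\sigma/2$. Hence $\mathbb E[\sigma]\le2D$.

Let $p$ be the power of two with $4D\le p<8D$. If $p\ge k$, then $D>k/8>\sqrt N/8$ and we are done. Otherwise $2p\le n$. For a half $H$, let $P_H$ consist of the other half and the $p$ nodes of depth $\log_2(2p)$ in $H$. By (6), $\mathrm{OPT}^{P_H}\le qp$.

In one of the halves, $S$ misses at least $p-\sigma$ of these nodes, each with at least $n/(4p)$ clients. Therefore
$$2Dqp\ge\sum_H\mathbb E[\mathrm{cost}^{P_H}(S)]\ge(p-2D)\frac n{4p}\ge\frac n8 .$$
With $p<8D$ we get $D^2>N/128$. ∎

### 4.2 The Price of Agreement

In the next three lemmas the members of the committee turn out to be far apart, although a tight core was available elsewhere.

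**Lemma 17.** *In peer elections, $D\ge k/(48M)$.*

*Proof.* For a half $H$, let $P_H$ consist of the other half and the inclusion-maximal nodes in $H$ of size at most $k/2$. A child has at least a third of the elements of its parent, so each of these small blocks has more than $k/6$ elements. Hence there are fewer than $6n/k$ of them. By (5),
$$\sum_H\mathrm{cost}^{P_H}(S)\ge\frac q4\sum_H|S\cap H|=\frac{qk}4 .$$

Inequality (6) with $\mathcal B=\emptyset$ gives $\mathrm{OPT}^{P_H}\le n$, so $D\ge k/(8N)$.

If $6n/k\le k$, we may also let $\mathcal B$ contain all small blocks. Then $\mathrm{OPT}^{P_H}\le6qn/k$, and so $D\ge k^2/(48n)$. If $6n/k>k$, the same bound follows from $D\ge1$. Finally, $k/M=\max\{k/N,k^2/n\}$. ∎

Against a deterministic rule we know where the committee lies. It then suffices to split the nodes of a single path, which is much cheaper for the optimum.

**Lemma 18.** *In peer elections, every deterministic rule has $D\ge k/(96\ln(1+M))$.*

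*Proof.* If $M<1$, then $\ln(1+M)\ge M/2$, and Lemma 17 applies. So let $M\ge1$.

Put $V_0=C$. As long as $|S\cap V_s|>k/2$, let $V_{s+1}$ be a child of $V_s$ with the most members of $S$, and let $B_{s+1}$ be the other child. The process stops at some $V_e$ with $e\ge1$. Every block of
$$P=\{B_1,\dots,B_e,V_e\}$$
contains at most $k/2$ members of $S$. By (5), $\mathrm{cost}^P(S)\ge qk/4$.

Let $\ell=\lceil\log_2M\rceil+2$, so that $n/2^\ell\le h/4$. We claim that $D\ge k/(4\ell)$. This is clear if $\ell\ge k$. Otherwise we show $\mathrm{OPT}^P\le q\ell$, using (6) with $H_0=B_1$.

1. If $e\le\ell$, let $\mathcal B$ consist of all $e$ other blocks.
2. If $e>\ell$, then $|V_\ell|>k/2>1$. This forces $n/2^\ell>1$, so $|V_\ell|\le2n/2^\ell\le h/2$. It follows that $h>k$, hence $h=q$ and $|V_\ell|\le q$. Now $\mathcal B=\{B_2,\dots,B_\ell\}$ gives $\mathrm{OPT}^P\le q(\ell-1)+|V_\ell|\le q\ell$.

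This proves the claim. The lemma follows from $\ell\le\log_2M+3\le6\ln(1+M)$. ∎

The last instance resembles the two-group example that [BT] uses against local search.

**Lemma 19.** *In general elections, $D\ge(k-1)/8$.*

*Proof.* Let $F=\{c\}\cup X_1\cup X_2$ be a disjoint union with $|X_1|=|X_2|=k-1$, and let $C$ be disjoint from $F$. All clients submit the same ranking, with $c$ first.

For $s\in\{1,2\}$, let $P_s$ have the blocks $C\cup\{c\}$, $X_{3-s}$ and the singletons of $X_s$. Both partitions are consistent with the profile. The solution $\{c\}\cup X_{3-s}$ shows that $\mathrm{OPT}^{P_s}\le q$. By (5),
$$\mathrm{cost}^{P_1}(S)+\mathrm{cost}^{P_2}(S)\ge\frac q4\,|S\cap(X_1\cup X_2)|\ge\frac q4(k-1).$$
Taking expectations gives $2Dq\ge q(k-1)/4$. ∎

### 4.3 The Optimal Distortion

**Theorem 20.** *Let $k\ge3$, $n\ge4k$ and $\lambda>0$. With absolute constants, the optimal distortion of the Rec.-$k$-Median is*

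*(a) $\Theta(N/k+k+k/N)$ in general elections, for deterministic as well as randomized rules;*

*(b) $\Theta(N/k+\sqrt N+k/\ln(1+M))$ in peer elections, for deterministic rules;*

*(c) $\Theta(N/k+\sqrt N+k/M)$ in peer elections, for randomized rules.*

*Proof.* The upper bounds are Theorems 9, 11 and 14. The lower bound in (c) follows from Lemmas 15, 16 and 17, and the one in (b) from Lemmas 15, 16 and 18. Peer elections are special general elections and $k/M\ge k/N$, so Lemmas 15, 17 and 19 give the lower bound in (a). ∎

**Corollary 21.** *Let $k\ge3$ and $n\ge4k$. For fixed $k$, all three distortions are $\Theta(n/\lambda+\lambda/n)$, with constants depending on $k$. If $n\ge k^2$, their infima over $\lambda>0$ are $\Theta(k)$, $\Theta(k/\log k)$ and $\Theta(k^{1/3})$, with absolute constants.*

*Proof.* We have $\min\{N,4\}\le M\le N$. So for fixed $k$ all three expressions are $\Theta(N+1/N)$, which proves the first claim.

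For the second claim, note that $N$ takes every positive value as $\lambda$ varies. Since $n\ge k^2$, we have $M=N$ whenever $N\le k$.

Expression (a) is at least $k$, and it is $O(k)$ at $N=k$.

Expression (b) is at least $k$ if $N\ge k^2$, and at least $k/\ln(1+k^2)$ otherwise. At $N=k$ it is $O(k/\log k)$.

Expression (c) is at least $\sqrt N+k/N\ge k^{1/3}$, and at $N=k^{2/3}$ it is $O(k^{1/3})$. ∎

## 5 Conclusion

For $k\ge3$, $n\ge4k$ and every $\lambda>0$, we determined up to constant factors how well the Rec.-$k$-Median can be approximated from rankings. In each setting an asymptotically optimal committee consists of at most $\min\{k,\lceil\sqrt{n/(\lambda k)}\,\rceil\}$ delegates and a core that fills the remaining seats. The three distortions differ only because of how well this core can be located.

Our lower bounds use many mutually equidistant points, so it would be interesting to know the optimal distortion on the line or in Euclidean spaces of fixed dimension. We also leave open the cases $k=2$ and $n<4k$, and the question of how the bounds improve if a few distances may be queried.
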